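# Planar Support Points Crystallize: The Exact Risk of Low-Rank Matérn Gaussian Process Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support points have been recommended as knots for the predictive process, but their geometry and the exact accuracy lost by using them have not been known. We determine both on planar Lipschitz domains, for densities that are almost everywhere continuous and bounded above and below. Using the recently proved universal optimality of the triangular lattice, we show that global minimizers of the energy distance are locally triangular lattices. For a known Matérn covariance with eigenvalue exponent $\gamma$, we then obtain the excess risk of the predictive process over full kriging, with its exact constant, for $n$ random locations and $n^{1/\gamma}\lesssim k\ll n/\log n$ knots. When also $k\gg n^{1/\gamma}$, optimal knots follow the location density raised to the power $1/\gamma$. Knots that mimic nonuniform locations are therefore inefficient in this range, and a reweighting removes the resulting loss. The efficiency of the reweighted support points tends to $\pi/\sqrt{12}$ as the smoothness grows.

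## 1 Introduction

Consider the Gaussian process (GP) regression model
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $f\sim\mathrm{GP}(0,c)$, the locations $x_i\in\mathcal X\subset\mathbb R^d$ have distribution $F$, the errors are $\mathcal N(0,\tau^2)$, and all of these are independent. The kriging predictor $\hat f_c$ minimizes
$$\tau^{-2}\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\|\eta\|_{\mathcal H_c}^2\tag{1}$$
over the reproducing kernel Hilbert space $\mathcal H_c$, at a cost of $O(n^3)$. The predictive process (Banerjee et al., 2008) lowers the cost to $O(nk^2)$. Its predictor $\tilde f_c$ minimizes (1) over the span of the functions $c(\cdot,x_j^*)$, where $D_k^*=\{x_j^*\}_{j=1}^k$ is a set of knots.

The theory of knot selection has concentrated on orders of magnitude. Let the eigenvalues of $c$ decay like $r^{-\gamma}$. Leverage score sampling preserves the rate of the full predictor with about $n^{1/\gamma}$ knots, up to logarithms (Rudi et al., 2015). Nieman et al. (2022) obtain optimal rates with spectral inducing variables, and Burt et al. (2020) bound the Kullback–Leibler error of sparse posteriors.

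Song, Dai and Genton (2022) proposed a rule that does not involve the covariance. They bounded the prediction error through the energy distance between $F$ and the empirical distribution $F_k^*$ of the knots,
$$E(F,F_k^*)=-\iint|x-x'|\,d(F-F_k^*)(x)\,d(F-F_k^*)(x').$$
This led them to its minimizers, the support points (SPs) of Mak and Joseph (2018). Under conditions on the eigenfunctions, with $\gamma>2$ and $k\gg n^{2/\gamma}$, their bound matches the rate of $\hat f_c$. They concluded that knots should imitate $F$ as closely as possible.

Rates cannot decide between reasonable designs, since these differ by constant factors. To judge the proposal one needs to know what SPs look like, how much accuracy they lose, and whether $F$ is the right distribution to imitate. In this study we answer these questions for planar Matérn fields. SPs crystallize into locally triangular lattices (Theorem 1). This yields an explicit formula for their excess risk, down to the critical size $k\asymp n^{1/\gamma}$ (Theorem 2). Above that size, a lower bound over all knot sets shows that the right target is a tempered version of $F$ (Theorem 3), and it gives the exact efficiency of SPs (Theorem 4).

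Theorem 1 uses the universal optimality of the triangular lattice, conjectured by Cohn and Kumar (2007) and proved in the preprint OpenAI (2026). Passing from Gaussian to power kernels by mixing follows Petrache and Serfaty (2020). Related rigidity results concern periodic configurations (Faulhuber and Petersen, 2026) and Coulomb charges on tori (Muratov and Simon, 2026). For SPs, the closest result is the order $k^{-1-1/d}$ of the minimal energy distance (Colasanto et al., 2026). Design densities that are powers of a weight are classical in quantization and in noiseless sampling (Sacks and Ylvisaker, 1966; Zador, 1982; Stein, 1995). The present problem differs in that nothing is observed at the knots: they only determine the space in which $n$ noisy observations are fitted.

Section 2 states the results, Section 3 gives two examples, and Section 4 discusses limitations. The proofs are in the Supplementary Materials that follow.

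## 2 Exact Risk of Low-Rank Approximations with Support Points

Call a probability density on $\mathcal X$ *regular* if it is bounded, bounded away from zero, and continuous almost everywhere. We use three conditions.

**[A1]** $\mathcal X$ is the closure of a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, and $F$ has a regular density $p$.

**[A2]** The variance $\tau^2>0$ and the Matérn covariance
$$c(x,x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}\,a\,(\psi^{-2}+|\omega|^2)^{-s}\,d\omega,\qquad s=\nu+d/2,\quad \nu>0,$$
are fixed and known. We write $\gamma=2s/d$. In the plane, $\gamma=\nu+1$ and $a=4\pi\nu\sigma^2\psi^{-2\nu}$, where $\sigma^2=c(x,x)$.

**[A3]** $k=k_n$ satisfies $k\log n/n\to0$ and $\theta_n:=an/(\tau^2k^\gamma)\to\theta\in[0,\infty)$.

Knots lie in $\mathcal X$ and may depend on the locations, but not on the responses. Risks are conditional on the locations, and limits hold for almost every sequence of locations.

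### 2.1 Geometry of support points

Let $G$ have a regular density $q$. A *target for $q$* is either $G_n=G$, or a probability measure $G_n=\sum_iw_{ni}\delta_{x_i}$ computed from the locations and satisfying
$$\max_i|nw_{ni}\,p(x_i)/q(x_i)-1|\to0.$$
The empirical distribution of the locations, which Song et al. use, is a target for $p$. The *support points* of $G_n$ are any global minimizer of $E(G_n,F_k^*)$ over $\mathcal X^k$.

A *periodic set* is a finite union of translates of a lattice. Let $\Gamma$ be a periodic set of density one. A sequence of knot sets is *of type $(\Gamma,q)$* if:

1. $\sup_{x\in\mathcal X}\operatorname{dist}(x,D_k^*)=O(k^{-1/d})$;
2. the distance from $k^{1/d}(D_k^*-x)$ to the family of congruent copies of $q(x)^{-1/d}\Gamma$ tends to zero in Lebesgue measure as a function of $x\in\mathcal X$.

The distance in the second condition is any metric for vague convergence of counting measures. Thus the knots leave no large holes, and near most locations they look like a rescaled copy of $\Gamma$. Let $\Lambda_\triangle$ be the triangular lattice of density one.

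**Theorem 1** (Crystallization of support points). *Assume [A1] with $d=2$, and let $k\to\infty$ with $k\log n/n\to0$. Let $G_n$ be a target for a regular density $q$. Then the support points of $G_n$ are of type $(\Lambda_\triangle,q)$, and*
$$k^{3/2}E(G_n,F_k^*)\to e_\triangle\int_{\mathcal X}q^{1/2},\qquad e_\triangle=\frac1{4\pi^2}\sum_{z\in\Lambda_\triangle\setminus\{0\}}|z|^{-3}\approx0.2253.\tag{2}$$

The conclusion is local. The orientation of the lattice may change across $\mathcal X$, and defects may occupy a vanishing fraction of its area.

### 2.2 Excess risk

Let $V(\eta)=\int\eta^2dF$. Since $\hat f_c$ is the conditional mean of $f$, the excess risk of the low-rank predictor is
$$\mathrm{ER}_n(D_k^*)=\mathbb EV(\tilde f_c-f)-\mathbb EV(\hat f_c-f)=\mathbb EV(\tilde f_c-\hat f_c).$$
Its natural scale turns out to be $r_n=a^2n/(\tau^2k^{2\gamma-1})$.

Write $\Gamma=\Lambda+\{z_1,\dots,z_m\}$ with distinct cosets of a lattice $\Lambda$. Let $\Lambda^\circ=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\}$, with Voronoi cell $\mathcal B$. For $\omega\in\mathcal B\setminus\{0\}$, define two operators on $\ell^2(\Lambda^\circ)$. The first is $S=\operatorname{diag}(|\omega+\xi|^{-2s})$. The second is the projection $Q(\omega)$ onto the orthogonal complement of the vectors
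$$v_j(\omega)=\big(|\omega+\xi|^{-s}e^{-i\xi\cdot z_j}\big)_{\xi\in\Lambda^\circ},\qquad j=1,\dots,m.$$
For $t\ge0$, put $Y_l=Q(\omega)S(I+tS)^{-l}Q(\omega)$ and
$$\Phi_\Gamma(t)=(2\pi)^{-d}\int_{\mathcal B}\operatorname{tr}\{Y_2Y_1(I-tY_1)^{-2}\}\,d\omega.\tag{3}$$
For a lattice, with $S_l=\sum_\xi|\omega+\xi|^{-2sl}$, this reduces to
$$\Phi_\Lambda(t)=(2\pi)^{-d}\int_{\mathcal B}\Big\{\sum_\xi\frac{|\omega+\xi|^{-4s}}{1+t|\omega+\xi|^{-2s}}-\frac{2S_3}{S_1+tS_2}+\frac{S_2(S_2+tS_3)}{(S_1+tS_2)^2}\Big\}d\omega.\tag{4}$$
We write $\Phi_\triangle$ when $\Lambda=\Lambda_\triangle$.

**Theorem 2** (Exact excess risk). *Assume [A1]–[A3], and let the knots be of type $(\Gamma,q)$ with $q$ regular. Then*
$$\frac{\mathrm{ER}_n(D_k^*)}{r_n}\to\int_{\mathcal X}p^2q^{1-2\gamma}\,\Phi_\Gamma(\theta pq^{-\gamma})\,dx\in(0,\infty).\tag{5}$$
*In particular, when $d=2$, (5) holds with $\Phi_\triangle$ for the support points of any target for $q$.*

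The same proof recovers the familiar risk of full kriging,
$$\mathbb EV(\hat f_c-f)\sim\kappa I_p\,a^{1/\gamma}(\tau^2/n)^{1-1/\gamma},\qquad I_p=\int_{\mathcal X}p^{1/\gamma},\quad\kappa=(2\pi)^{-d}\int\frac{d\omega}{1+|\omega|^{2s}}.\tag{6}$$
For planar SPs of the observed locations we therefore obtain
$$\frac{\mathbb EV(\tilde f_c-f)}{\mathbb EV(\hat f_c-f)}\to1+\frac{\theta^{2-1/\gamma}}{\kappa I_p}\int_{\mathcal X}p^{3-2\gamma}\,\Phi_\triangle(\theta p^{1-\gamma})\,dx.$$
Within [A3], the ratio tends to one exactly when $k/n^{1/\gamma}\to\infty$. This threshold is the square root of the one used by Song et al. It holds for every $\nu>0$ and needs no assumption on eigenfunctions.

### 2.3 Optimal knots and the efficiency of support points

We now compare SPs with arbitrary knots when $\theta=0$. Let $q_*=p^{1/\gamma}/I_p$, and let $\Phi_*=\inf_\Gamma\Phi_\Gamma(0)$, the infimum being over periodic sets of density one.

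**Theorem 3** (Optimal knots). *Assume [A1]–[A3] with $\theta=0$. Then $\Phi_*>0$, and the following hold.*

*(a) If $F_k^*$ converges weakly to a distribution whose absolutely continuous part has density $q$, then*
$$\liminf\mathrm{ER}_n(D_k^*)/r_n\ge\Phi_*\int_{\mathcal X}p^2q^{1-2\gamma}.$$

*(b) $\inf_{D\in\mathcal X^k}\mathrm{ER}_n(D)\sim\Phi_*I_p^{2\gamma}r_n$. For every sequence of knots with this asymptotic excess risk, $F_k^*$ converges weakly to the distribution with density $q_*$.*

Unless $p$ is constant, no knots with $E(F,F_k^*)\to0$ can be asymptotically optimal. To measure the loss, define
$$\mathrm{eff}=\lim_{n\to\infty}\Big\{\inf_{D\in\mathcal X^k}\mathrm{ER}_n(D)\Big/\mathrm{ER}_n(D_k^*)\Big\}^{1/(2\gamma-1)}.$$
Since $r_n\propto k^{1-2\gamma}$, about $\mathrm{eff}\times k$ optimally placed knots match the excess risk of $D_k^*$.

**Theorem 4** (Efficiency). *Assume [A1]–[A3] with $\theta=0$. Knots of type $(\Gamma,q)$, with $q$ regular, have*
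$$\mathrm{eff}=\Big\{\frac{\Phi_*}{\Phi_\Gamma(0)}\Big\}^{1/(2\gamma-1)}\Big\{\frac{I_p^{2\gamma}}{\int p^2q^{1-2\gamma}}\Big\}^{1/(2\gamma-1)}.\tag{7}$$
*The second factor is at most one, with equality exactly when $q=q_*$ almost everywhere. If $\Gamma$ is a lattice $\Lambda$, the first factor converges as $\nu\to\infty$ to the sphere packing density of $\Lambda^\circ$. For planar support points this limit is $\pi/\sqrt{12}\approx0.907$.*

The second factor can be made equal to one by computing SPs with weights $w_{ni}\propto\hat p(x_i)^{1/\gamma-1}$. Here $\hat p$ is $p$ itself or any estimate from the locations that converges to $p$ uniformly, almost surely. We call these *tempered* SPs.

For tempered SPs the argument of $\Phi_\triangle$ in (5) is the constant $t=\theta I_p^\gamma$. The limiting ratio of low-rank to full risk is then $1+t^{2-1/\gamma}\Phi_\triangle(t)/\kappa$ for every $\theta\ge0$. For given $\nu$, one curve converts a tolerated loss into a number of knots, whatever the planar domain and regular density.

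## 3 Examples

Both examples evaluate (7) in the plane; no simulation is involved.

**Uniform locations.** SPs and square grids both have second factor one. As $\nu\to\infty$, their efficiencies tend to $\pi/\sqrt{12}$ and $\pi/4$. For all sufficiently large $\nu$, SPs are therefore strictly better than a grid, and the saving in knots approaches $1-\sqrt3/2\approx13\%$. They are also strictly worse than certain nonlattice periodic designs, constructed in Section S5.

**Nonuniform locations.** Take the fourth scenario of Song et al., in which $\nu=3/2$ and $p$ equals $3$ on one quarter of the unit square and $1/3$ elsewhere. Then $\gamma=5/2$, $I_p^5\approx0.502$ and $\int p^{-2}\approx6.778$. The second factor for ordinary SPs is $0.52$, so tempering achieves the same excess risk with about half the knots. For a uniform target the factor is $0.68$. These values are limits. In the simulation of Song et al. at $n=5000$, the target $F$ did better than the uniform one.

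## 4 Discussion

Minimizing the energy distance fixes both the local pattern of the knots and their large-scale density. The pattern is triangular, and for very smooth fields it wastes about nine percent of the knots. The density is inefficient whenever the locations are nonuniform, and tempering corrects it.

The results have three main limitations. Theorem 1 concerns global minimizers in the plane, whereas numerical algorithms may stop at other stationary points. The covariance is assumed known. The comparison with all knot sets is proved only for $k\gg n^{1/\gamma}$, and we have not determined $\Phi_*$ at any finite smoothness. Universal optimality enters only through Theorem 1, so the statements about knots of a general type, and Theorem 3, do not depend on it.

## Supplementary Materials

The constants $C,c_0>0$ do not depend on $n$ or $k$. In Sections S1 and S2, $d=2$. For a compactly supported signed measure of mass zero, put
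$$\|\mu\|_E^2=-\iint|x-x'|\,d\mu\,d\mu=\frac1{2\pi}\int|\hat\mu(\omega)|^2|\omega|^{-3}d\omega.\tag{8}$$
For each $\varepsilon>0$, Bernstein's inequality and the Borel–Cantelli lemma give
$$\max_Kk\,|G_n(K)-G(K)|\to0,\tag{9}$$
where $K$ ranges over the squares of a grid of side $\varepsilon k^{-1/2}$.

### S1 Support points leave no large holes

We embed the plane in $\mathbb R^3$, where the potential of the energy distance is biharmonic away from the charges. The following Liouville theorem rests on a weighted identity of Mayboroda and Maz'ya (2009).

**Lemma 1.** *Let $v\in H^2_{\rm loc}(\mathbb R^3)$ be Lipschitz and even in $x_3$, with $v(0)=0$. Suppose that $v(x)=o(|x|)$ at infinity in a sector of the plane $x_3=0$, and that*
$$\int\Delta v\,\Delta(\chi v)\le0\quad\text{for all }0\le\chi\in C_c^\infty(\mathbb R^3).\tag{10}$$
*Then $v=0$.*

*Proof.* Write $v(e^t\vartheta)=e^tw(t,\vartheta)$ for $\vartheta\in\mathbb S^2$. Then $w$ is bounded and Lipschitz. Let $w_j(t)$ be its coefficients in real spherical harmonics, with eigenvalues $\lambda_j\in\{0,2,6,\dots\}$. For $\chi=g(t)/|x|$, the integral in (10) equals
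$$\sum_j\int\{w_j''+3w_j'+(2-\lambda_j)w_j\}\{(gw_j)''+(gw_j)'-\lambda_jgw_j\}\,dt.$$
Integration by parts turns this into
$$\int g\mathcal Q\,dt+\sum_j\int\Big[g'\{3w_j'^2+(1+\lambda_j)w_j^2\}-g''\{2w_j'^2+(\lambda_j+\tfrac12)w_j^2\}+(\tfrac12g''''-g''')w_j^2\Big]dt,$$
where $\mathcal Q=\sum_j\{w_j''^2+(1+2\lambda_j)w_j'^2+\lambda_j(\lambda_j-2)w_j^2\}\ge0$.

The function $b=\sum_j\{w_j'^2+(1+\lambda_j)w_j^2\}$ is bounded. Take $g(t)=g_0(t/T)$, where $g_0\ge0$ equals one on $[-1,1]$, vanishes outside $[-2,2]$, and is nondecreasing on the negative axis. For $T\ge1$ we obtain
$$\int_{-T}^T\mathcal Q\,dt\le\frac CT\int_T^{2T}b\,dt+\frac CT.\tag{11}$$
Hence $\mathcal Q$ is integrable.

By evenness, $w=\alpha_0(t)+\alpha_1(t)\vartheta_1+\alpha_2(t)\vartheta_2+w^\perp$, where $w^\perp$ contains the harmonics with $\lambda_j\ge6$. The function $w^\perp$ is Lipschitz and square integrable, so it tends uniformly to zero as $t\to\infty$. Since $w\to0$ on an equatorial arc, each $\alpha_l(t)\to0$. Now $b\le C(\mathcal Q+\sum_l\alpha_l^2)$, so the right side of (11) tends to zero. Thus $\mathcal Q=0$, and $w$ does not depend on $t$. It equals its limit, which is zero. ∎

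**Proposition 1.** *In Theorem 1, $\sup_{x\in\mathcal X}\operatorname{dist}(x,D_k^*)=O(k^{-1/2})$.*

*Proof.* Dilate by $\sqrt k$, and let $\Omega=\sqrt k\mathcal X$ have diameter $R_0\asymp\sqrt k$. Let $\mu^+$ count the dilated knots, let $\mu^-$ be the image of $kG_n$, and put $\mu=\mu^+-\mu^-$. By (9) and the cone property, $\mu^-(B(x,r))\le Cr^2$ for $r\ge1$, and $\mu^-(B(x,r))\ge c_0r^2$ for $x\in\Omega$ and $1\le r\le R_0$.

On $\mathbb R^3$ define $u(x)=-\int|x-x'|\,d\mu(x')$, so that $\Delta^2u=8\pi\mu$. Let $L\le2k$ be its Lipschitz constant. Then
$$\Big|\int\chi\,d\mu\Big|\le CL\|\nabla^3\chi\|_{L^1(\mathbb R^3)},\qquad\chi\in C_c^\infty(\mathbb R^3).\tag{12}$$
The norm on the right is invariant under dilation. Testing with bump functions therefore gives, for $r\geq1$,
$$\sup_{x\in\Omega}\operatorname{dist}(x,\operatorname{supp}\mu^+)\le C(1+L^{1/2}),\qquad\mu^+(B(x,r))\le C(r^2+L).\tag{13}$$
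It suffices to show that $L$ is bounded.

We need two more facts. First, $\mu$ has mass zero, so a constant may be subtracted from the kernel of $\nabla u$. Applying (12) to the difference, cut off at scale $R_0$, gives
$$|\nabla u(x)|\le CLR_0/\operatorname{dist}(x,\Omega)\quad\text{if }\operatorname{dist}(x,\Omega)\ge4R_0.\tag{14}$$
Second, moving a knot $x^*$ to $x\in\Omega$ changes $\|\mu\|_E^2$ by $2\{u(x)-u(x^*)+|x-x^*|\}$. By minimality,
$$u(x)\ge u(x^*)-|x-x^*|\quad\text{for }x\in\Omega.\tag{15}$$
In particular, $u$ is 1-Lipschitz on the knots.

Suppose that $L\to\infty$ along a subsequence. Choose $z$ off the plane with $|\nabla u(z)|\ge L/2$, and move the origin to a knot nearest to $z$. Put
$$\rho=\max(|z|,L^{1/2}),\qquad v_k(x)=\frac{u(\rho x)-u(0)}{L\rho}.$$
By (14), $\rho\le CR_0$. Along a further subsequence, $v_k$ converges locally uniformly to a 1-Lipschitz function $v$, even in $x_3$, with $v(0)=0$. Also $\Omega/\rho$ converges locally to a set $\Omega_\infty\ni0$, which is the plane, a rotated Lipschitz epigraph, or a similar copy of $\mathcal X$.

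By (15), $v$ vanishes at limits of knots. By (13) and (15),
$$0\le v\le C\limsup L^{1/2}/\rho\le C\quad\text{on }\Omega_\infty.\tag{16}$$
If $\Omega_\infty$ is unbounded, it contains a sector. If it is bounded, (14) gives $v=o(|x|)$. So the sector condition of Lemma 1 holds. After passing to a subsequence there are two cases.

*Case 1: $\rho=O(L^{1/2})$.* Let $\mu_k^\pm$ be the images of $\mu^\pm/L$ under $x\mapsto x/\rho$. By (13) we may assume that they converge vaguely to measures $\mu_\infty^\pm$. The measure $\mu^-_\infty$ has no atoms, and $\Delta^2v=8\pi(\mu_\infty^+-\mu_\infty^-)$.

Locally, $\Delta v$ is a Newtonian potential plus a harmonic function, so $v\in H^2_{\rm loc}$. Moreover $v=0$ on the support of $\mu_\infty^+$ and $v\ge0$ on that of $\mu_\infty^-$. This gives (10). Hence $v=0$ and $\mu_\infty^+=\mu_\infty^-$.

On a large ball, write $v_k$ as a biharmonic function plus the potential of $\mu_k^+-\mu_k^-$ cut off outside that ball. The kernel of the gradient of this potential is bounded and continuous off the diagonal, and the two measures have the same atomless limit. So the potential tends to zero, and so does its gradient at $z/\rho$. The biharmonic part then tends to zero uniformly, and hence with its derivatives in the interior. This contradicts $|\nabla v_k(z/\rho)|\ge1/2$.

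*Case 2: $\rho/L^{1/2}\to\infty$.* By (13), $\operatorname{dist}(z/\rho,\Omega/\rho)\to1$. Interior estimates for biharmonic functions give $v\ne0$. The function $v$ is biharmonic off $\Omega_\infty$, and it vanishes on $\Omega_\infty$ by (16).

The reproducing formula
$$v(x)=\frac{3|x_3|^3}{2\pi}\int_{\mathbb R^2}\frac{v(x')}{|x-x'|^5}\,dx',\qquad x_3\ne0,$$
holds for constants and for $|\cdot-x_0|$ with $x_0$ in the plane. Indeed, its kernel has planar Fourier transform $(1+|x_3||\omega|)e^{-|x_3||\omega|}$. The formula therefore holds for $v_k$, and for $v$ by dominated convergence.

It follows that near a planar interior point of $\Omega_\infty$, $v$ is $|x_3|^3$ times a smooth function. There $\Delta^2v$ is a measure carried by the zero set of $v$. Thus (10) holds with equality whenever the support of $\chi$ avoids the planar boundary $\Sigma$ of $\Omega_\infty$.

Let $\zeta_\delta$ be a cutoff that vanishes within $\delta$ of $\Sigma$ and equals one beyond $2\delta$, with $|\nabla^j\zeta_\delta|\le C\delta^{-j}$. On the transition region $|v|\le2\delta$, and that region has local volume $O(\delta^2)$. For $\zeta=\zeta_0\zeta_\delta$, with $\zeta_0$ a fixed cutoff, the choice $\chi=\zeta^4$ gives
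$$\|\zeta^2\Delta v\|_2\le C\big\||\nabla\zeta||\nabla v|+(|\nabla\zeta|^2+|\nabla^2\zeta|)|v|\big\|_2\le C$$
uniformly in $\delta$. So $\zeta_\delta v$ is bounded in $H^2_{\rm loc}$ and converges weakly there to $v$. Letting $\delta\to0$ in $\int\Delta v\,\Delta(\chi\zeta_\delta v)=0$ proves (10) for all $\chi$. Lemma 1 gives $v=0$, a contradiction. ∎

### S2 Proof of Theorem 1

Let $\Theta(t)=\sum_{z\in\Lambda_\triangle}e^{-t|z|^2}$. We use the following case of the theorem of OpenAI (2026).

> **Universal optimality.** If $\Gamma\subset\mathbb R^2$ is periodic with density $\rho$, and $t>0$, then the average of $\sum_{z'\in\Gamma}e^{-t|z-z'|^2}$ over the points $z$ of one period is at least $\Theta(t/\rho)$.

Repeated points are allowed, by continuity.

**Step 1: upper bound.** Any positive measure $\lambda$ on $\mathcal X$ with integer mass $m$ admits points $x_j'\in\mathcal X$ such that
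$$\Big\|\lambda-\sum_{j=1}^m\delta_{x_j'}\Big\|_E^2\le Cm^{1/2}.\tag{17}$$
This is the usual stratified sampling bound. Lift $\lambda$ to $[0,1]$ along a $\frac12$-Hölder space-filling curve. Split it into $m$ unit masses on consecutive intervals of lengths $l_j$, and draw one point independently from each. The expectation of the left side of (17) is at most $C\sum_j l_j^{1/2}\le Cm^{1/2}$.

Fix a small $\delta>0$. Choose finitely many disjoint closed squares inside $\mathcal X$. On the $j$th square take a constant $0<q_j\le(1-\delta)q$ and a smooth cutoff $0\le\chi_j\le1$ that equals one on a smaller square $K_j$. Since $q$ is Riemann integrable, we can arrange that $\sum_jq_j|K_j|\ge1-2\delta$. We claim that
$$kG_n=k\sum_jq_j\chi_j\,dx+\lambda_n+\beta_n,\tag{18}$$
where $\lambda_n\ge0$, and $\beta_n$ has mass zero and $\|\beta_n\|_E=o(k^{1/4})$.

For $G_n=G$, take $\beta_n=0$. Otherwise, consider the grid squares $K\subset\mathcal X$ of side $k^{-1/2}$. Put $\xi_i=(q/p)(x_i)\{\delta_{x_i}-G|_K/G(K)\}$ if $x_i$ lies in such a square $K$, and $\xi_i=0$ if it lies in none. The $\xi_i$ are independent and centered, with $\|\xi_i\|_E\le Ck^{-1/4}$. By the bounded differences inequality, their mean $\bar\xi$ has norm $O\{k^{-1/4}(\log n/n)^{1/2}\}$. The measure $n^{-1}\sum_i(q/p)(x_i)\delta_{x_i}-\bar\xi$ is positive, and by (9) it has density $\{1+o(1)\}q$ on these squares. So (18) holds with $\beta_n=(1-\delta/2)k\bar\xi$.

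Now replace $kq_j\chi_j\,dx$ by $\sum_{z\in\Lambda_j}\chi_j(z)\delta_z$, where $\Lambda_j$ is a translate of $(kq_j)^{-1/2}\Lambda_\triangle$. The new mass is continuous in the translation and correct on average, so some translation preserves it exactly. Let $\mu_j$ be the difference of the two measures. By Poisson summation, $\hat\mu_j$ is $kq_j$ times a sum of the functions $\hat\chi_j(\cdot-\xi)$ with unimodular coefficients, over $\xi\in(kq_j)^{1/2}\Lambda_\triangle^\circ\setminus\{0\}$. Since $\hat\mu_j(0)=0$ and $\hat\chi_j$ is a Schwartz function, (8) gives
$$\|\mu_j\|_E^2\sim(kq_j)^{1/2}\,2\pi\sum_{\xi\in\Lambda_\triangle^\circ\setminus\{0\}}|\xi|^{-3}\int\chi_j^2=e_\triangle(kq_j)^{1/2}\int\chi_j^2.$$
Cross terms tend to zero, because the kernel is smooth between different squares.

The modified positive measure consists of unit atoms and a remainder of integer mass at most $3\delta k$. Apply (17) to the remainder, use the triangle inequality, and let $\delta\to0$. This proves the upper bound in (2). In particular $F_k^*\to G$ weakly.

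**Step 2: lower bound.** Let $\mu=k(F_k^*-G_n)$ and
$$W_k(t)=k^{-1}\iint e^{-tk|x-x'|^2}d\mu\,d\mu\ge0.$$
The identity $r=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-tr^2})t^{-3/2}dt$ yields
$$k^{3/2}E(G_n,F_k^*)=\frac1{2\sqrt\pi}\int_0^\infty W_k(t)\,t^{-3/2}dt.\tag{19}$$
Define $P_k^t=k^{-1}\sum_{i,j}e^{-tk|x_i^*-x_j^*|^2}\delta_{x_i^*}$. By (9), the functions $k\int e^{-tk|\cdot-x'|^2}dG_n(x')$ are uniformly bounded. They tend to $\pi q(x)/t$ along every sequence converging to an interior continuity point $x$ of $q$. Hence
$$W_k(t)=P_k^t(\mathcal X)-\frac\pi t\int q^2+o(1).$$

Take an open square $K\subset\mathcal X$. Dilate its knots by $\sqrt k$ and repeat them periodically, leaving gaps of width $\varepsilon\sqrt k$ between copies. The interaction between copies tends to zero. Universal optimality, followed by $\varepsilon\to0$, gives
$$\liminf P_k^t(K)\ge G(K)\,\Theta\{t|K|/G(K)\}.$$
Summing over small squares, we get, for every open set $O$,
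$$\liminf P_k^t(O)\ge\int_{O\cap\mathcal X}q\,\Theta(t/q).\tag{20}$$
Therefore $\liminf W_k(t)\ge W(t):=\int q\{\Theta(t/q)-\pi q/t\}$.

By Poisson summation, $\Theta(t)-\pi/t=(\pi/t)\sum_{\xi\in\Lambda_\triangle^\circ\setminus\{0\}}e^{-|\xi|^2/(4t)}$. Substituting $W$ for $W_k$ in the right side of (19) thus gives $e_\triangle\int q^{1/2}$. Fatou's lemma completes the proof of (2).

**Step 3: pair distances.** We have $W_k\ge0$, $\liminf W_k\ge W$, and convergence of the integrals. So $W_k\to W$ in $L^1(t^{-3/2}dt)$, and every subsequence has a further one that converges for almost every $t$. For those $t$, (20) and convergence of the total mass give $P_k^t\to q\,\Theta(t/q)\,dx$ weakly.

By the continuity theorem for Laplace transforms,
$$k^{-1}\sum_{i\ne j}\delta_{(x_i^*,\,k|x_i^*-x_j^*|^2)}\to q(x)\,dx\sum_{z\in\Lambda_\triangle\setminus\{0\}}\delta_{|z|^2/q(x)}$$
vaguely on $\mathcal X\times[0,\infty)$. The limit does not depend on the subsequence, so the whole sequence converges.

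Let $\ell$ be the minimal distance of $\Lambda_\triangle$, and put $d_{ij}=\{kq(x_i^*)\}^{1/2}|x_i^*-x_j^*|$. If $\varepsilon_k\to0$ slowly enough, there are $o(k)$ ordered pairs with $d_{ij}\le\ell-\varepsilon_k$, which we call *short*. There are $\{6+o(1)\}k$ ordered pairs with $d_{ij}\le\ell+\varepsilon_k$, which we call *neighbors*.

**Step 4: rigidity.** Use a grid of side $c_0k^{-1/2}$, so fine that two knots in one square form a short pair. The counts $N_K$ satisfy $\sum_KN_K(N_K-1)=o(k)$. So the sum of $N_K^2$ over any $o(k)$ squares is $o(k)$. Consequently any $o(k)$ knots belong to only $o(k)$ pairs at distance at most $Ck^{-1/2}$.

There is $c_0>0$ such that any eight points in a disc of radius $\ell+o(1)$, one of them at its center, include two within distance $\ell-c_0$. Thus a knot with seven or more neighbors either lies within $Ck^{-1/2}$ of a short pair, or sees a fixed positive oscillation of $q$ within that distance. Knots of the first kind number $o(k)$ by the previous paragraph. So do those of the second kind, because $F_k^*\to G$ and the discontinuities of $q$ form a null set.

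These knots account for $o(k)$ neighbor pairs. The average number of neighbors tends to six, so all but $o(k)$ knots have exactly six neighbors and belong to no short pair. For each $R$, the locations within $Rk^{-1/2}$ of an exceptional knot have area $o(1)$.

Along a further subsequence of any subsequence, almost every $x$ therefore has the following property. The sets $\{kq(x)\}^{1/2}(D_k^*-x)$ have locally bounded counts, and in each of their limits the minimal distance is at least $\ell$ and every point has six others at distance $\ell$. By Proposition 1 the limits are nonempty.

In such a set, the six neighbors of a point form a regular hexagon, and the hexagons of adjacent points are aligned. So the set contains a congruent copy of $\Lambda_\triangle$. It contains nothing else, because the covering radius of $\Lambda_\triangle$ is $\ell/\sqrt3<\ell$. ∎

### S3 Proof of Theorem 2

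**Step 1: rescaling and uniform bounds.** Let $\Omega=k^{1/d}\mathcal X$, and let $p_k(z)=p(k^{-1/d}z)$, extended by zero. Put
$$\mathcal L_k=(\psi^{-2}k^{-2/d}-\Delta)^{s/2},\qquad\mathcal L=(-\Delta)^{s/2}.$$
The map $g\mapsto\eta=(ak^{1-\gamma})^{1/2}(\mathcal L_k^{-1}g)(k^{1/d}\,\cdot)$ is an isometry from $L^2(\mathbb R^d)$ onto $\mathcal H_c$, viewed as a space of functions on $\mathbb R^d$. With $e_z=\mathcal L_k^{-1}\delta_z$, define
$$U=\int p_k(z)\,e_z\otimes e_z\,dz,\qquad U_n=\frac kn\sum_{i=1}^ne_{k^{1/d}x_i}\otimes e_{k^{1/d}x_i}.$$
Then $V(\eta)=ak^{-\gamma}\langle Ug,g\rangle$ and $\tau^{-2}\sum_i\eta(x_i)^2=\theta_n\langle U_ng,g\rangle$. Let $Q$ project onto those $g$ for which $\mathcal L_k^{-1}g$ vanishes at the rescaled knots.

We use two standard sampling inequalities (Narcowich et al., 2005; Wendland, 2005). For $u\in H^s(\mathbb R^d)$ and large $k$,
$$\sup_\Omega u^2\le C\Big(\int_\Omega u^2+\|\mathcal Lu\|^2\Big).\tag{21}$$
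If every point of $\Omega$ is within distance $b$ of a zero of $u$ in $\Omega$, then
$$\sup_\Omega u^2+\int_\Omega u^2\le C_b\|\mathcal Lu\|^2.\tag{22}$$
Both also hold with $\mathbb R^d$ in place of $\Omega$.

Here is a proof in this form. By the cone property and local polynomial reproduction, each $z\in\Omega$ has a signed measure $\mu_z$ on $\Omega\cap B(z,C)$, of bounded variation, that reproduces at $z$ all polynomials of degree at most $s$. It can be taken to have bounded density for (21), or to be carried by the zeros of $u$ for (22). Split $u=u_0+u_1$ into frequencies below and above one. Taylor's theorem gives
$$\Big|u(z)-\int u\,d\mu_z\Big|\le C\sup_{B(z,C)}\big(|\nabla^{\lfloor s\rfloor+1}u_0|+|u_1|\big).$$
Both functions on the right have $H^s$ norm at most $C\|\mathcal Lu\|$. Finally, $\sup v^2+\int\sup_{B(z,C)}v^2\,dz\le C\|v\|_{H^s}^2$ because $s>d/2$.

Since $\|\mathcal Lu\|\le\|\mathcal L_ku\|$, (21) gives $\sup_\Omega\|(I+U)^{-1/2}e_z\|\le C$. Consider
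$$\delta_n=\|(I+U)^{-1/2}(U_n-U)(I+U)^{-1/2}\|.$$
The operator is a sum of independent centered terms of norm at most $Ck/n$. Its variance has norm at most $Ck/n$ and trace at most $Ck^2/n$. Bernstein's inequality for operators (Minsker, 2017) gives $\Pr(\delta_n>\varepsilon)\le Ck\exp(-c_0\varepsilon^2n/k)$ for fixed small $\varepsilon$ and large $n$. Hence $\delta_n\to0$ almost surely.

Whenever (22) applies to the knots, we conclude that
$$\|(I+U)^{1/2}Q\|+\|(I+U_n)^{1/2}Q\|\le C_b,\qquad\operatorname{tr}(QUQ)+\operatorname{tr}(QU_nQ)\le C_bk.\tag{23}$$

**Step 2: a trace formula.** Let $A_n=I+\theta_nU_n$, and let $\hat g$ and $\tilde g$ represent $\hat f_c$ and $\tilde f_c$. By the normal equations for (1), $A_n\hat g$ has covariance $\theta_nU_n+\theta_n^2U_n^2$. So $A_n^{1/2}\hat g$ has covariance $\theta_nU_n$.

The element $\tilde g$ is the projection of $\hat g$ onto $\ker Q$ in the inner product $\langle A_n\cdot,\cdot\rangle$. Thus $A_n^{1/2}(\hat g-\tilde g)=\Pi A_n^{1/2}\hat g$, where $\Pi$ is the orthogonal projection onto $A_n^{-1/2}\operatorname{ran}Q$. For arbitrary knots,
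$$\mathrm{ER}_n/r_n=k^{-1}\operatorname{tr}\big(A_n^{-1/2}UA_n^{-1/2}\,\Pi U_n\Pi\big).\tag{24}$$
Put $Y_{1n}=QU_nA_n^{-1}Q$, $Y_{2n}=QA_n^{-1}UA_n^{-1}Q$ and $M_n=(I-\theta_nY_{1n})^{-1}$. Then $\Pi=A_n^{-1/2}QM_nQA_n^{-1/2}$, and the trace in (24) equals $\operatorname{tr}(Y_{2n}M_nY_{1n}M_n)$.

Define $A,Y_1,Y_2,M$ by replacing $U_n$ with $U$. For unit vectors, $\langle A^{-1}g,g\rangle\ge\langle Ag,g\rangle^{-1}$. By (23), $M$ is therefore uniformly bounded, and so is $M_n$. We also have
$$U_nA_n^{-1}-UA^{-1}=A_n^{-1}(U_n-U)A^{-1},\qquad A_n^{-1}-A^{-1}=-\theta_nA^{-1}(U_n-U)A_n^{-1},$$
and $\theta_n\|(I+U)A^{-1}\|\le\max(1,\theta_n)$. With (23), these show that $Y_{1n}-Y_1$ and $U^{1/2}(A_n^{-1}-A^{-1})Q$ have norm $O(\delta_n)$. The same then holds for $Y_{2n}-Y_2$ and $M_n-M$.

Both $Y_{1n}$ and $Y_2$ have trace $O(k)$. Replacing $Y_{2n}$ first and the other factors afterwards gives
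$$\mathrm{ER}_n/r_n=k^{-1}\operatorname{tr}(Y_2MY_1M)+o(1)=\int_{\mathcal X}p(x)\,\varphi_k(k^{1/d}x)\,dx+o(1),\tag{25}$$
where $\varphi_k(z)=\langle MY_1Mh_z,h_z\rangle$ and $h_z=QA^{-1}e_z$.

With $\mathsf R=(I+U)^{-1}$ and $N=(I+U)^{1/2}Q$, we can write
$$Y_1=N^*(I-\mathsf R)A^{-1}N,\qquad h_z=N^*A^{-1}\mathsf R^{1/2}e_z.\tag{26}$$
All factors are bounded, so $\varphi_k\le C$ on $\Omega$.

**Step 3: local limits.** Fix an interior continuity point $x$ of $p$, and move it to the origin. Suppose that the rescaled knots converge vaguely to a periodic set $\Gamma'$. We show that every factor in (26) converges strongly.

We use an elementary criterion. Projections onto closed subspaces $\mathcal V_k$ converge strongly to the projection onto $\mathcal V$ if limits of elements of $\mathcal V_k$ include a dense subset of $\mathcal V$, and the same holds for the orthogonal complements.

*(i) The projection $Q$.* Let $\mathcal V_0=\{\mathcal Lu:u\in C_c^\infty,\ u|_{\Gamma'}=0\}$. Let $\mathcal W_0$ consist of the functions $\mathcal L^{-1}\mu$, where $\mu$ is a finitely supported measure on $\Gamma'$ that annihilates polynomials of degree at most $s$. These two spaces are orthogonal.

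Given such a $u$, subtract small multiples of bump functions to obtain $u_k\to u$ in $C_c^\infty$, with $u_k$ vanishing at the knots. Then $\mathcal L_ku_k\to\mathcal Lu$. Given such a $\mu$, move its atoms to the nearby knots and restore the moment conditions by small weights on a unisolvent set of knots. The resulting $\mu_k$ have $|\hat\mu_k|\le C\min(1,|\omega|^s)$, so $\mathcal L_k^{-1}\mu_k\to\mathcal L^{-1}\mu$ by dominated convergence.

It remains to show that $\mathcal W_0^\perp\subset\overline{\mathcal V_0}$. Use the notation of Section 2.2 for $\Gamma'$. The *fiber* of $g$ at $\omega$ is the sequence of values of its Fourier transform on $\omega+\Lambda^\circ$. Let $g\perp\mathcal W_0$, and test it against all translates by $\Gamma'$ of one nonzero admissible measure on $\Lambda$. This shows that almost every fiber of $g$ is orthogonal to every $v_j(\omega)$.

For any $g$ with this property, deleting the fibers near $\omega=0$ makes $\mathcal L^{-1}g$ an $H^s$ function that vanishes on $\Gamma'$. Truncating, mollifying and correcting finitely many values shows that $g\in\overline{\mathcal V_0}$.

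Thus $Q\to Q_\infty$ strongly, and $Q_\infty$ acts on fibers as $Q(\omega)$. By (22), its range is $\{\mathcal Lu:u\in H^s,\ u|_{\Gamma'}=0\}$.

*(ii) The resolvents.* Write $U=J_k^*J_k$ with $J_k=p_k^{1/2}\mathcal L_k^{-1}$. The self-adjoint operator $J=p(x)^{1/2}\mathcal L^{-1}$ has $\Delta^lC_c^\infty$ as a core when $2l>s$. For $\phi$ in this core, put $\phi_k=\{p(x)/p_k\}^{1/2}\phi$. Then $\phi_k\to\phi$, $J_k\phi\to J\phi$ and $J_k^*\phi_k\to J\phi$.

The criterion therefore applies to the graphs of $J_k$ and $J$. The first diagonal block of the graph projection is $\mathsf R$, so $\mathsf R\to\mathsf R_\infty=(I+J^2)^{-1}$ strongly. The contractions $\mathsf R^{1/2}J_k^*$ also converge strongly, as one sees by applying them to $\phi_k$.

If $\theta>0$, functional calculus gives $A^{-1}\to(I+\theta J^2)^{-1}$. If $\theta=0$, then $A^{-1}\to I$, because $\|(I-A^{-1})\mathsf R\|\le\theta_n$ and $\mathsf R_\infty$ has dense range.

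*(iii) The operators $N$ and $N^*$.* By (22), $N_\infty=(I+J^2)^{1/2}Q_\infty$ is bounded. The identity $N^*\mathsf R^{1/2}=Q$ gives $N^*\to N_\infty^*$ on the dense range of $\mathsf R_\infty^{1/2}$, and hence everywhere. So $N\to N_\infty$ weakly. For $u_k$ as in (i),
$$\|N\mathcal L_ku_k\|^2=\|\mathcal L_ku_k\|^2+\int p_ku_k^2\to\|N_\infty\mathcal Lu\|^2.$$
On $\ker Q_\infty$ we have $Ng=NQg\to0$. Hence $N\to N_\infty$ strongly.

*(iv) The vectors $\mathsf R^{1/2}e_z$.* Choose $\phi\in C_c^\infty$ with the same moments as $\delta_z$ up to degree $s$. Then
$$\mathsf R^{1/2}e_z=\mathsf R^{1/2}\mathcal L_k^{-1}(\delta_z-\phi)+\mathsf R^{1/2}J_k^*(p_k^{-1/2}\phi).$$
Both terms converge in norm. The limit has Fourier transform $e^{-i\omega\cdot z}\{|\omega|^{2s}+p(x)\}^{-1/2}$.

It follows that $Y_1$ and $M$ converge strongly, and that $\varphi_k(z)$ converges for every $z$ to a bounded periodic function $\varphi_\infty(z)$. Averaging $z$ over a period removes the off-diagonal entries in each fiber. So $p(x)$ times the mean of $\varphi_\infty$ is the expression (3) for $\Gamma'$, with $S$ replaced by $p(x)S$ and $t=\theta$. When $\Gamma'$ is congruent to $q^{-1/d}\Gamma$, rescaling the frequencies gives
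$$p(x)\operatorname{mean}(\varphi_\infty)=p(x)^2q^{1-2\gamma}\,\Phi_\Gamma\{\theta p(x)q^{-\gamma}\}.\tag{27}$$

**Step 4: integration.** Extend $\varphi_k$ by zero outside $\Omega$. Translations are continuous in $L^1$, so replacing $\varphi_k(k^{1/d}x)$ in (25) by its average over $B(k^{1/d}x,R)$ costs $o(1)$ for fixed $R$.

Pass to a subsequence along which the second condition of type $(\Gamma,q)$ holds almost everywhere. The congruent copies of a periodic set form a compact family. By Step 3, for almost every $x$, each limit point of the average is within $C/R$ of the mean in (27) with $q=q(x)$. Fatou's lemma in both directions, followed by $R\to\infty$, proves (5). The limit is finite because $\varphi_k\le C$. It is positive because $Y_1$ and $Y_2$ in (3) are injective on the range of $Q(\omega)$.

For (4), let $A=I+tS$ and $T=A^{-1}-v_1v_1^*/(v_1^*Av_1)$ in a fiber. The formula for $\Pi$ in Step 2 shows that the integrand of (3) is $\operatorname{tr}(STSAT)$. Expanding gives (4).

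For (6), choose an auxiliary $k$ with $\theta_n\to1$. The risk of $\hat f_c$ is $ak^{-\gamma}\operatorname{tr}(UA_n^{-1})\sim ak^{1-\gamma}\int p(x)\|\mathsf R^{1/2}e_{k^{1/d}x}\|^2dx$, and (iv) gives the limit. ∎

### S4 Proof of Theorem 3

Positivity of $\Phi_*$ is proved in (30) below.

**Step 1: reduction to a residual covariance.** Let the knots be arbitrary, and put $X=U_nA_n^{-1}$. We have $U_n\ge X$ and $(1+\delta_n)A_n^{-1/2}UA_n^{-1/2}\ge X-\delta_nI$. So (24) gives
$$(1+\delta_n)\,k\,\mathrm{ER}_n/r_n\ge\|\Pi X\Pi\|_{\rm HS}^2-\delta_n\operatorname{tr}(\Pi X\Pi).$$
Apply (23) to auxiliary nets with at most $k$, or at most $\varepsilon k$, points. This shows that the eigenvalues of $U_n$ beyond the $k$th sum to $O(k)$, and that at most $\varepsilon k$ eigenvalues exceed some constant $\beta_\varepsilon$. The first fact gives $\operatorname{tr}(\Pi X\Pi)\le\sqrt k\|\Pi X\Pi\|_{\rm HS}+Ck$. Therefore
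$$\liminf\mathrm{ER}_n/r_n\ge\liminf k^{-1}\|\Pi X\Pi\|_{\rm HS}^2.$$

Fix $b>0$. Take a maximal $b$-separated subset of $\Omega$, and extend it to a maximal $b$-separated subset of $\mathbb R^d$. Add it to the rescaled knots, obtaining a set $D'$ with projection $Q'\le Q$. The contraction $A_n^{-1/2}Q'$ maps into $\operatorname{ran}\Pi$, so
$$\|\Pi X\Pi\|_{\rm HS}\ge\|Q'U_nA_n^{-2}Q'\|_{\rm HS}.$$
For $\lambda\ge0$,
$$0\le\lambda-\lambda(1+\theta_n\lambda)^{-2}\le2\theta_n\beta_\varepsilon\lambda+\lambda\mathbf 1\{\lambda>\beta_\varepsilon\}.$$
Since $\theta_n\to0$ and $\varepsilon$ is arbitrary, (23) shows that $Q'(U_n-U_nA_n^{-2})Q'$ has bounded norm and trace $o(k)$. Also $Q'(U_n-U)Q'$ has norm $o(1)$ and trace norm $O(k)$. Both have squared Hilbert–Schmidt norm $o(k)$. Writing $u_z=\mathcal L_k^{-1}Q'e_z$, we obtain
$$\liminf\frac{\mathrm{ER}_n}{r_n}\ge\liminf\frac{\|Q'UQ'\|_{\rm HS}^2}k=\liminf\frac1k\iint u_z(z')^2p_k(z)p_k(z')\,dz\,dz'.\tag{28}$$

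**Step 2: comparison with periodic sets.** The function $u_z$ minimizes $\|\mathcal L_ku\|^2-2u(z)$ among $H^s$ functions that vanish on $D'$. Fix a closed cube $K\subset\mathcal X$, and let $\Gamma_k$ be the periodic extension of $D'\cap k^{1/d}K$. Its density $\rho_k$ satisfies
$$\limsup\rho_k\le G(K)/|K|+Cb^{-d},$$
where $G$ now denotes the weak limit of $F_k^*$. Let $\bar u_z$ minimize $\|\mathcal Lu\|^2-2u(z)$ among $H^s$ functions that vanish on $\Gamma_k$. By (22), both minimizers have $H^s$ norm at most $C_b$.

Let $\chi=\chi_0(k^{-1/d}\cdot)$, where $0\le\chi_0\le1$ is smooth and supported in the interior of $K$. The mean value theorem for the symbols and Young's inequality give
$$\|\mathcal L(\chi u)-\chi\mathcal L_ku\|+\|\mathcal L_k(\chi u)-\chi\mathcal Lu\|\le Ck^{-1/d}\|u\|_{H^s}.$$
Suppose that $\chi(z)=1$. Then $\chi u_z$ is admissible in the second problem and $\chi\bar u_z$ in the first, and each has objective value at most $o(1)$ above the minimum it came from. So the two minima differ by $o(1)$. The objectives are quadratic, hence $\|\mathcal L(\chi u_z-\bar u_z)\|\to0$. By (22), $\|\chi u_z-\bar u_z\|\to0$, uniformly in such $z$.

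The quantity $\|\bar u_z\|^2$ is the function $\varphi_\infty(z)$ for $\Gamma_k$, with $p=1$ and $\theta=0$. By (27), its mean over $k^{1/d}K$ is at least $\Phi_*\rho_k^{1-2\gamma}$. Let the set $\{\chi_0=1\}$ exhaust $K$, and sum over the dyadic cubes of one generation contained in $\mathcal X$. Then (28) gives
$$\liminf\mathrm{ER}_n/r_n\ge\Phi_*\sum_K|K|\,(\inf_Kp)^2\,\{G(K)/|K|+Cb^{-d}\}^{1-2\gamma}.$$
Let $b\to\infty$ and then refine the cubes. Lebesgue differentiation and Fatou's lemma prove (a).

**Step 3: the optimum.** Since $\int q\le1$, Hölder's inequality gives
$$\int p^2q^{1-2\gamma}\ge I_p^{2\gamma},\tag{29}$$
with equality only for $q=q_*$. Part (a) applies along every weakly convergent subsequence. This proves the lower bound in (b) and the statement about the limiting density.

For the upper bound, fix $\Gamma$ and use cubes of side $k^{-1/(2d)}$. In each cube $K\subset\mathcal X$, place a piece of $\Gamma$ scaled to density $(1-\varepsilon_k)k\inf_Kq_*$. Cover the rest of $\mathcal X$ by a $k^{-1/d}$-net, which needs $o(k)$ points. If $\varepsilon_k\to0$ slowly enough, there are at most $k$ knots, and they are of type $(\Gamma,q_*)$. Repeat one knot if necessary to have exactly $k$. Theorem 2 gives the limit $\Phi_\Gamma(0)I_p^{2\gamma}$, and we take the infimum over $\Gamma$. ∎

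### S5 Proof of Theorem 4

Formula (7) and the claim about its second factor follow from Theorems 2 and 3 and (29). It remains to estimate
$$\Phi_\Gamma(0)=(2\pi)^{-d}\int_{\mathcal B}\|Q(\omega)SQ(\omega)\|_{\rm HS}^2\,d\omega.$$
Let $\rho_0$ be the radius of a ball of volume $(2\pi)^d$.

*Lower bound.* The range of $Q(\omega)$ has codimension at most $m$. By interlacing, the integrand is at least the sum of $|\omega+\xi|^{-4s}$ with its $m$ largest terms omitted. As $\omega$ varies, the omitted frequencies fill a set of volume $m|\mathcal B|=(2\pi)^d$. Hence
$$\Phi_*\ge(2\pi)^{-d}\int_{|\omega|>\rho_0}|\omega|^{-4s}d\omega=\frac{\rho_0^{-4s}}{2\gamma-1}.\tag{30}$$

*Upper bound.* We use periodic nonuniform sampling near the density bound of Landau (1967), a device known for bandlimited functions (Cheung and Marks, 1990). Fix $\rho<\rho_0$. For a large integer $l$, every ball of radius $\rho$ contains at most $m=l^d$ points of $(2\pi/l)\mathbb Z^d$. Take $\Lambda=l\mathbb Z^d$.

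Only finitely many sets $\Xi=\{\xi\in\Lambda^\circ:|\omega+\xi|\le\rho\}$ occur for $\omega\in\mathcal B$. For generic $z_1,\dots,z_m$, all the matrices $(e^{i\xi\cdot z_j})_{j\le m,\,\xi\in\Xi}$ are injective. Fix such points and let $\Gamma=\Lambda+\{z_j\}$.

If $g\in\operatorname{ran}Q(\omega)$, then $u=S^{1/2}g$ satisfies $\sum_\xi u_\xi e^{i\xi\cdot z_j}=0$ for every $j$. Therefore
$$\max_{\xi\in\Xi}|u_\xi|^2\le C\Big(\sum_{\xi\notin\Xi}|u_\xi|\Big)^2\le C\|g\|^2\sum_{\xi\notin\Xi}|\omega+\xi|^{-2s}\le C\rho^{-2s}\|g\|^2,$$
with $C$ independent of $\omega$ and of $s\ge d$. Summing the squared norms of the rows of $S^{1/2}Q(\omega)$ gives $\operatorname{tr}\{Q(\omega)SQ(\omega)\}\le C\rho^{-2s}$. So $\Phi_\Gamma(0)\le C\rho^{-4s}$. Since $4s=2\gamma d$, this and (30) give $\Phi_*^{1/(2\gamma-1)}\to\rho_0^{-d}$ as $\nu\to\infty$.

*Lattices.* Let $\rho_\Lambda$ be half the minimal distance of $\Lambda^\circ$. The same two arguments, with $m=1$ and $\Xi=\{0\}$, give
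$$(2\pi)^{-d}\int_{\mathbb R^d\setminus\mathcal B}|\omega|^{-4s}d\omega\le\Phi_\Lambda(0)\le C\rho_\Lambda^{-4s}.$$
The inradius of $\mathcal B$ is $\rho_\Lambda$, so $\Phi_\Lambda(0)^{1/(2\gamma-1)}\to\rho_\Lambda^{-d}$. The first factor in (7) thus tends to $(\rho_\Lambda/\rho_0)^d$, the packing density of $\Lambda^\circ$. This is $\pi/\sqrt{12}$ for $\Lambda_\triangle$ and $\pi/4$ for $\mathbb Z^2$. ∎
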